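# On the Corner Points of the Gaussian Interference Channel with One Oblivious Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver that does not know the interfering codebook is called oblivious. In the two-user Gaussian interference channel, known results bound the cost of one oblivious receiver by a constant gap, which both users are allowed to pay. This paper asks what one user can achieve when the other must stay within $\epsilon$ of its interference-free capacity. The question is answered for the real-valued channel with fixed gains, as $\epsilon\to0$.

Suppose first that the protected user is the non-oblivious one and that the channel is symmetric with $\mathsf{INR}>\mathsf{SNR}$. The best rate of the oblivious user then exceeds its rate under Gaussian interference by $\epsilon^{\theta+o(1)}$, for an explicit $\theta\in(0,1)$. If also $\mathsf{SNR}\ge1/2$ or $\mathsf{INR}\ge1$, the excess has exact order $(\epsilon/\sqrt{\ln(1/\epsilon)})^{\theta}$, where
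$$\theta=\frac{\operatorname{artanh}\frac{1+\mathsf{SNR}}{(1+\mathsf{INR})\sqrt{1+2\mathsf{SNR}}}}{\operatorname{artanh}\frac1{\sqrt{1+2\mathsf{SNR}}}}.$$
If instead the oblivious user is protected, then for all positive $\mathsf{SNR}$ and $\mathsf{INR}$ the best rate of the other user is asymptotic to $\frac{\mathsf{INR}}{8(1+\mathsf{SNR})}\frac{\ln\ln(1/\epsilon)}{\ln(1/\epsilon)}$ nats. Both converses cover arbitrary input distributions, time sharing and power control.

## I. Introduction

When two systems share a band, one of them is often entitled to nearly all of the rate it would have alone. The relevant part of the capacity region is then the neighborhood of a corner point. With full codebook knowledge and strong interference, the Gaussian capacity region is a polygon [6]. The corner points in weak interference were settled much later, by Polyanskiy and Wu [7]. Systems that merely coexist, however, need not know each other's codebooks.

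Oblivious terminals were introduced in [2] and studied further in [3]. Dytso, Tuninetti and Devroye [1] defined the Gaussian interference channel with one oblivious receiver (G-IC-OR). In the symmetric case they showed that its capacity region is within about $3.34$ bits per user of the classical one. Gap results that need no interfering codebook at either receiver followed in [4], [5].

A gap result lowers both rates, so it does not describe the region when one rate is almost fixed. There the model is rigid. An i.i.d. input that achieves the single-user capacity is Gaussian, and a Gaussian input is the most harmful one to an oblivious receiver. The issue is how quickly this rigidity disappears when a small loss is allowed. This leads to an extremal problem: if an input is within $\epsilon$ of capacity at one SNR, how far from capacity can it be at a higher SNR?

Several earlier works bear on this problem. Bobkov, Chistyakov and Götze [11] and Calmon, Polyanskiy and Wu [12] show that a nearly Gaussian output forces a nearly Gaussian input, with moduli that are logarithmic in $\epsilon$. Hölder estimates for the backward heat equation in $L^2$ are classical [14], but they concern a different norm and do not use positivity. Dytso *et al.* [19] study a related tradeoff under an MMSE constraint. On the constructive side, Abbe and Zheng [8] improve on Gaussian inputs by perturbing along Hermite polynomials of fixed degree. Wu and Verdú [9] and Ma, Wu and Yang [10] use moment matching to approach capacity with finite constellations.

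Our first scheme develops the idea of [8], with a growing degree and a width adapted to the SNR. Our main converse borrows the contour remainder and the positivity argument of Gauss quadrature [15]. At the second corner we use rare large pulses, as in the diagonal bound of [12]; see also [13]. We know of no earlier determination of the boundary near either corner of the G-IC-OR.

Section II describes the model, and Section III collects the facts on Hermite functions that we need. The results are as follows.

1. In Section IV, Theorem 4 bounds the divergence from Gaussianity at a higher SNR in terms of the divergence at a lower SNR, for every input distribution.
2. In Section V, Propositions 5 and 6 give inputs that match this bound. Scheme I is an oscillating perturbation of the Gaussian density. Scheme II uses a rare pulse, and is needed only when SNR and INR are both small.
3. In Section VI-A, Theorem 7 gives the exponent of the boundary where the non-oblivious user is near full rate. It assumes that this user is heard more strongly at the oblivious receiver than at its own, together with a condition on the other cross link. Both assumptions hold in symmetric strong interference. If this user's SNR is at least $1/2$, or the INR it causes is at least $1$, the theorem gives the exact order, including the logarithmic factor.
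4. In Section VI-B, Theorem 8 gives the boundary where the oblivious user is near full rate, with its leading constant. It requires only that the direct links and the cross link into the oblivious receiver be nonzero.

Section VII concludes the paper. Two proofs are deferred to the appendices.

## II. Channel Model

### A. Notation

- Rates are in nats, and $\mathsf C(x):=\frac12\ln(1+x)$.
- $\varphi_v$ is the $\mathcal N(0,v)$ density, $\varphi:=\varphi_1$, and $*$ denotes convolution.
- $\mathbb E_v$ is expectation over $m\sim\mathcal N(0,1-v)$, and $\|F\|_{p,v}:=(\mathbb E_v|F|^p)^{1/p}$.
- $A\lesssim B$ means that $A$ is at most a constant times $B$, and $A\asymp B$ means $A\lesssim B\lesssim A$.
- Constants, and the terms $O(\cdot)$ and $o(\cdot)$, may depend on the channel gains and on parameters declared fixed. They never depend on the input distribution.

### B. The Gaussian IC-OR

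The channel is
$$Y_1=\sqrt{S_1}X_1+\sqrt{J_1}X_2+Z_1,\qquad Y_2=\sqrt{J_2}X_1+\sqrt{S_2}X_2+Z_2,$$
with standard Gaussian noises, $S_1,S_2,J_2>0$ and $J_1\ge0$. The symmetric case is $S_1=S_2=\mathsf{SNR}$ and $J_1=J_2=\mathsf{INR}$.

We use the code model of [1]. Each transmitter selects its codebook by a random index. Receiver 1 knows both indices, and receiver 2 knows only its own. Given the time-sharing sequence, the codeword of user 1, averaged over index and message, has the product law $\prod_iP_{X_1|Q}(x_{1i}|q_i)$. Each input has power at most $1$, averaged over the block and all randomness.

We need two results from [1]. By [1, Theorem 2], the capacity region $\mathcal C$ lies in the closure of the set of pairs with
$$R_1\le I(X_1;Y_1|X_2,Q),\qquad R_2\le I(X_2;Y_2|Q),\tag{1}$$
where $Q$ is finite, $X_1$ and $X_2$ are independent given $Q$, and $\mathbb EX_i^2\le1$. Taking the closure does not affect the asymptotic bounds below.

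By [1, Proposition 3], independent inputs of power at most $1$ achieve both of the pairs
$$\big(I(X_1;Y_1),\ I(X_2;Y_2)\big),\tag{2}$$
$$\big(I(X_1;Y_1|X_2),\ \min\{I(X_2;Y_1),I(X_2;Y_2)\}\big).\tag{3}$$

The objects of this paper are
$$R_2^*(\epsilon):=\max\{R_2:(\mathsf C(S_1)-\epsilon,R_2)\in\mathcal C\},$$
$$R_1^*(\epsilon):=\max\{R_1:(R_1,\mathsf C(S_2)-\epsilon)\in\mathcal C\}.$$

### C. Divergence from the Gaussian output

We index an SNR $s$ by $v=1/(1+s)$. Let $X\sim\mu$, and rescale the output $\sqrt sX+Z$ to
$$M=(1-v)X+\sqrt{v(1-v)}\,Z.$$
If $X\sim\mathcal N(0,1)$, then $M\sim\mathcal N(0,1-v)$ and the law of $X$ given $M=m$ is $\mathcal N(m,v)$. By Bayes' rule, for general $\mu$ the density of $M$ relative to $\mathcal N(0,1-v)$ is
$$L_v=\varphi_v*\nu,\qquad\text{where }\ \nu(dx):=\mu(dx)/\varphi(x).$$
Put $D_v(\mu):=\mathbb E_v[L_v\ln L_v]$. Expanding the output entropy gives
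$$I(X;\sqrt sX+Z)=\mathsf C(s)-D_v(\mu)-\tfrac12(1-v)(1-\mathbb EX^2).\tag{4}$$

Let $\Phi(y):=|y|\ln(1+|y|)$. This function is convex, and it is comparable to $(1+y)\ln(1+y)-y$ on $[-1,\infty)$. We will repeatedly use
$$D_v\asymp\mathbb E_v\Phi(L_v-1),\qquad \min(|y|,y^2)\lesssim\Phi(y)\le y^2,\qquad \Phi\Big(\sum_{i=1}^ky_i\Big)\le k\sum_{i=1}^k\Phi(y_i).\tag{5}$$

Finally, put $s_p(v):=v+p(1-v)$. A Gaussian integral gives, uniformly in $p\in[1,2]$ and $z\in\mathbb C$,
$$\|\varphi_v(z-\cdot)\|_{p,v}\asymp\exp\Big(\frac{(\operatorname{Im}z)^2}{2v}-\frac{(\operatorname{Re}z)^2}{2s_p(v)}\Big).\tag{6}$$

## III. Hermite Functions: Main Tool

Let $h_j(y)=(2^jj!\sqrt\pi)^{-1/2}H_j(y)e^{-y^2/2}$ be the Hermite functions. They form an orthonormal basis of $L^2(\mathbb R)$ and are eigenfunctions of the Fourier transform. They satisfy
$$h_j''=(y^2-2j-1)h_j,\qquad h_j'=\sqrt{j/2}\,h_{j-1}-\sqrt{(j+1)/2}\,h_{j+1}.$$
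We use the following standard facts.

- **(H1)** $\|h_j\|_\infty\lesssim1$ and $\|h_j\|_{L^3}\lesssim(j+1)^{-1/12}$ [16, Lemma 1.5.2].
- **(H2)** Uniformly on compact sets, $h_j(y)=(2/(\pi^2j))^{1/4}\big[\cos(\sqrt{2j+1}\,y-j\pi/2)+o(1)\big]$ [15, Section 8.22].
- **(H3)** (Plancherel–Rotach; see [17].) The zeros of $h_N$ lie in $(-\sqrt{2N},\sqrt{2N})$. Uniformly for $\operatorname{Re}\zeta$ in compact subsets of $(0,\infty)$,
$$|h_N(\sqrt{2N}\cosh\zeta)|^2\asymp N^{-1/2}\exp\big(N\operatorname{Re}(2\zeta-\sinh2\zeta)\big).$$
- **(H4)** (Mehler; see [16, Section 1.1].) For $w>0$,
$$\sum_je^{-2jw}h_j(y)^2=\big(\pi(1-e^{-4w})\big)^{-1/2}e^{-y^2\tanh w}.$$

The function $h_j'^2+(2j+1-y^2)h_j^2$ has derivative $-2yh_j^2$. It is therefore at most its value at $0$, which is $O(\sqrt{j+1})$ by (H2). This bounds $|h_j|$ by $O((j+1)^{-1/4})$ for $y^2\le j$, and $|h_j'|$ by $O((j+1)^{1/4})$ for $y^2\le2j+1$. Beyond that range $|h_j'|$ decreases, by the differential equation. Hence, for fixed $c>0$ and $k\in\{1,2\}$,
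$$\int|h_j|^ke^{-cy^2}dy\lesssim(j+1)^{-k/4},\qquad\|h_j'\|_\infty\lesssim(j+1)^{1/4}.\tag{7}$$

We now adapt the width of the basis to the direct link of user 1. Define
$$u:=\frac1{1+S_1},\qquad\tau:=\sqrt{u(2-u)}\in(u,1),\qquad\psi_j(x):=\tau^{-1/4}h_j(x/\sqrt\tau).$$
For fixed $v\in(0,u]$, define
$$\sigma:=\operatorname{artanh}\frac u\tau,\qquad t:=\operatorname{artanh}\frac v\tau,\qquad p(w):=\frac{\tau\coth w-v}{1-v},\qquad g:=\min_{t\le w\le\sigma}w\,p(w).\tag{8}$$
Note that $s_{p(w)}(v)=\tau\coth w$. Also $p(w)\ge p(\sigma)=1+\frac{1-u}{1-v}$ on $[t,\sigma]$.

**Proposition 1.** *With $y=m\sqrt{\tau/(\tau^2-v^2)}$ and a constant $c_v>0$,*
$$(\varphi_v*\psi_j)(m)=c_v\,e^{-jt}\,h_j(y)\,e^{\frac12y^2\tanh t}.\tag{9}$$
*Moreover:*

*a) The functions $\varphi_u*\psi_j$ are orthogonal under $\mathbb E_u$, with squared norms $c_0e^{-2j\sigma}$ for a constant $c_0>0$.*

*b) If $v<u$, then $\|\varphi_v*\psi_j\|_{2,v}\lesssim(j+1)^{-1/4}e^{-jt}$.*

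*c) $\|\varphi_u*\psi_j\|_\infty\lesssim(j+1)^{-1/4}$.*

*Proof of Proposition 1.* Recall that $\sum_jH_j(y)r^j/j!=e^{2yr-r^2}$. The convolution of $\varphi_v$ with $\exp(2xr/\sqrt\tau-r^2-x^2/(2\tau))$ is
$$\sqrt{\frac\tau{\tau+v}}\exp\Big(-\frac{m^2}{2(\tau+v)}+\frac{2\sqrt\tau\,mr}{\tau+v}-\frac{\tau-v}{\tau+v}r^2\Big).$$
Since $(\tau-v)/(\tau+v)=e^{-2t}$, comparing powers of $r$ gives (9).

In the variable $y$, the weight $e^{y^2\tanh t}\varphi_{1-v}(m)$ is a constant multiple of
$$\exp\Big(-\frac{\tau^2-v(2-v)}{2\tau(1-v)}\,y^2\Big).$$
It is constant for $v=u$, which proves a). It is a decaying Gaussian for $v<u$, so (7) proves b). Finally, Fourier inversion bounds $\|\varphi_u*\psi_j\|_\infty$ by a constant times $\int e^{-u\xi^2/2}|h_j(\sqrt\tau\xi)|\,d\xi$, and (7) proves c). ∎

## IV. Outer Bounds

In this section $n=2N$ is a large even integer, and $\mu$ is any probability measure with
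$$D_u(\mu)\le\sqrt n\,e^{-2n\sigma}.\tag{10}$$
Let $f:=\nu-dx$, so that $L_v-1=\varphi_v*f$. Let $f_j:=\int\psi_j\,df$, which is finite because $\tau<1$. Put
$$a:=\sqrt{2n\tau},\qquad\Psi(x):=h_N(x/\sqrt{2\tau})^2.$$
The function $\Psi$ is nonnegative on $\mathbb R$ and lies in the span of $\psi_0,\dots,\psi_n$. On the ellipse $\Gamma_w:=\{a\cosh(w+i\vartheta):\vartheta\in\mathbb R\}$, (H3) reads
$$|\Psi(z)|\asymp n^{-1/2}\exp\Big(nw-\frac{\tanh w}{2\tau}(\operatorname{Re}z)^2+\frac{\coth w}{2\tau}(\operatorname{Im}z)^2\Big).\tag{11}$$

We first show that (10) controls the coefficients of $f$ up to order $n$.

**Proposition 2.** *Under (10), $|f_j|\lesssim n^{1/4}e^{-(n-j)\sigma}$ for $j\le n$. Furthermore,*
$$\sum_{j\le n}|f_j|\int\Psi|\psi_j|\,dx\lesssim1\qquad\text{and}\qquad\int\Psi\,d\nu\lesssim1.\tag{12}$$

*Proof of Proposition 2.* Let $T\psi=\varphi_u*\psi$, viewed as a map from $L^2(dx)$ to $L^2(\mathcal N(0,1-u))$. Proposition 1a) gives $T^*T\psi_j=c_0e^{-2j\sigma}\psi_j$. Since $T\psi_j$ is bounded, Fubini's theorem yields
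$$f_j=c_0^{-1}e^{2j\sigma}\,\mathbb E_u[(L_u-1)\,T\psi_j].$$
Use Cauchy–Schwarz where $|L_u-1|\le1$, and Proposition 1c) elsewhere. By (5),
$$|f_j|\lesssim\sqrt{D_u}\,e^{j\sigma}+D_u\,(j+1)^{-1/4}e^{2j\sigma}.$$
The first claim follows from (10) and $n/(j+1)\le n-j+1$.

By Hölder's inequality and (H1), $\int\Psi|\psi_j|\,dx\lesssim n^{-1/6}(j+1)^{-1/12}$. The sum in (12) is thus at most a constant times $\sum_{j\le n}(n-j+1)^{1/12}e^{-(n-j)\sigma}$, which is bounded. The last claim follows from
$$\int\Psi\,d\nu=\int\Psi\,dx+\sum_{j\le n}f_j\int\Psi\psi_j\,dx.\qquad∎$$

The higher coefficients are controlled by the positivity of $\nu$. Let $P_v$ be the convolution of $\varphi_v$ with the restriction of $\nu$ to $\{|x|\ge a\cosh t\}$. For $v=u$ the threshold is $a\cosh\sigma$.

**Proposition 3.** *Under (10),*
$$\|L_v-1-P_v\|_{2,v}\lesssim\begin{cases}e^{-nt},&v<u,\\ n^{3/2}e^{-n\sigma},&v=u.\end{cases}$$

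*Proof of Proposition 3.* See Appendix A. ∎

We can now bound the divergence at the higher SNR.

**Theorem 4.** *Fix $v<u$. Every probability measure satisfies $D_v\lesssim1+D_u$. Under (10),*
$$D_v(\mu)\lesssim e^{-2nt}+e^{-ng+o(n)}.$$

*Proof of Theorem 4.* By (5) and Proposition 3, $D_v\lesssim e^{-2nt}+\mathbb E_v\Phi(P_v)$ under (10). We divide $P_v$ according to three ranges of $|x|$. Write $\nu_{\mathcal A}$ for the restriction of $\nu$ to a set $\mathcal A$.

*a) The far range.* For $A\ge0$, let $F(m)=\frac14m^2\,1\{|m|\ge(1-u)A\}$. The Donsker–Varadhan inequality gives
$$\mathbb E_u[L_uF]\le D_u+\ln\mathbb E_ue^F.$$
Given $X=x$, we have $|M|\ge(1-u)|x|$ with probability at least $1/2$. Hence, for some $c>0$,
$$\int_{|x|\ge A}x^2\,d\mu\lesssim D_u+e^{-cA^2}.$$

The function $\varphi_v(x-\cdot)/\varphi(x)$ has $\mathbb E_v$-mean $1$ and is at most $v^{-1/2}e^{x^2/2}$. By convexity of $\Phi$,
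$$\mathbb E_v\Phi(\varphi_v*\nu_{\{|x|\ge A\}})\lesssim\int_{|x|\ge A}(1+x^2)\,d\mu.$$
Taking $A=0$ proves the first claim of the theorem.

Now assume (10), and take $A=A_0\sqrt n$ with $A_0$ a large constant. The range $|x|\ge A$ then contributes $O(\sqrt ne^{-2n\sigma})=O(e^{-2nt})$.

Cut the two remaining ranges into $O(\sqrt n)$ intervals $\mathcal A$ of length at most $1$. By (5), it suffices to treat each interval up to a factor $e^{o(n)}$. Fix an interval with $\nu(\mathcal A)=e^b>0$, and a point $x\in\mathcal A$.

Since $\varphi_v*\nu_{\mathcal A}\le e^{O(n)}$, we have $\Phi(\varphi_v*\nu_{\mathcal A})\lesssim n(\varphi_v*\nu_{\mathcal A})^p$ for every $p\in[1,2]$. Minkowski's inequality and (6) give
$$\ln\mathbb E_v\Phi(\varphi_v*\nu_{\mathcal A})\le p\Big(b-\frac{x^2}{2s_p(v)}\Big)+o(n).\tag{13}$$

*b) The range $|x|=a\cosh w$ with $t\le w\le\sigma$.* By (11) and (12),
$$b\le-nw+\frac{x^2\tanh w}{2\tau}+o(n).$$
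If $p(w)\le2$, take $p=p(w)$ in (13). The resulting bound is $-nwp(w)+o(n)\le-ng+o(n)$.

If $p(w)\ge2$, take $p=2$. The resulting bound is
$$-n\Big[2w+2\tau\cosh^2w\,\Big(\frac1{2-v}-\frac{\tanh w}\tau\Big)\Big]+o(n).$$
The inner parenthesis is nonnegative because $p(w)\ge2$. It is positive at $w=t$, because $\tau^2>v(2-v)$. By compactness, the square bracket exceeds $2t$ by a positive constant. These intervals therefore contribute $o(e^{-2nt})$ in total.

*c) The range $a\cosh\sigma\le|x|\le A$.* Here $0\le\varphi_u*\nu_{\mathcal A}\le P_u$. By (5), (10) and the case $v=u$ of Proposition 3,
$$\mathbb E_u\Phi(\varphi_u*\nu_{\mathcal A})\le e^{-2n\sigma+o(n)}.\tag{14}$$

Let $p\in[1,2]$ minimize $\Lambda(p):=p\big(b-x^2/(2s_p(u))\big)$, and set $m_0=xp(1-u)/s_p(u)$. Direct computation gives
$$\Lambda'(p)=b-\frac{(x-m_0)^2}{2u},\qquad\Lambda(p)=p\Lambda'(p)-\frac{m_0^2}{2(1-u)}.$$
At the minimizer, either $\Lambda'=0$, or $p=1$ and $\Lambda'\ge0$, or $p=2$ and $\Lambda'\le0$. In each case $\min(\Lambda',2\Lambda')=p\Lambda'$.

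On $[m_0-1,m_0+1]$ we have $\varphi_u*\nu_{\mathcal A}\ge e^{\Lambda'(p)-O(\sqrt n)}$. By (5), the left side of (14) is therefore at least $e^{\Lambda(p)-O(\sqrt n)}$. Thus $\Lambda(p)\le-2n\sigma+o(n)$.

Now let $p'=1+(p-1)\frac{1-u}{1-v}\in[1,2]$. Then $s_{p'}(v)=s_p(u)$ and $p'/p\ge p(\sigma)/2$. Applying (13) with $p'$ gives the bound
$$\frac{p'}p\Lambda(p)+o(n)\le-n\sigma p(\sigma)+o(n)\le-ng+o(n).$$

Adding the three ranges proves the theorem. ∎

## V. Achievable Schemes

Fix $v<u$. Both schemes start from a signed measure $f\ge-\frac12dx$, consisting of a bounded density and at most one atom, for which $\delta:=\|\varphi_u*f\|_{2,u}$ is small.

We first turn $f$ into an admissible input. The identities
$$\mathbb E_u[\varphi_u*f]=\int\varphi\,df,\qquad\mathbb E_u[m^2(\varphi_u*f)]=\int\big((1-u)^2x^2+u(1-u)\big)\varphi\,df$$
show that $\int\varphi\,df$ and $\int x^2\varphi\,df$ are $O(\delta)$. Solving a fixed nonsingular $2\times2$ system, we find $\alpha,\beta=O(\delta)$ such that
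$$\mu(dx)=\varphi(x)\big[(1+\alpha+\beta1_{[-1,1]}(x))\,dx+f(dx)\big]$$
has mass $1$ and second moment $1$. This measure is nonnegative for small $\delta$. It satisfies
$$D_u(\mu)\lesssim\delta^2,\qquad L_v-1=\varphi_v*f+O(\delta)\ \text{ uniformly in }m.\tag{15}$$

### A. Achievable Scheme I

**Proposition 5.** *For every large odd $n$ there is a unit-power input with $D_u\lesssim\sqrt ne^{-2n\sigma}$ and $D_v\gtrsim e^{-2nt}$.*

*Proof of Proposition 5.* Take $f=c\,n^{-1/4}\psi_n'(x)\,dx$. By (7), its density is at most $1/2$ in absolute value if the constant $c>0$ is small.

This density is a constant multiple of $n^{-1/4}(\sqrt n\,\psi_{n-1}-\sqrt{n+1}\,\psi_{n+1})$. Proposition 1a) therefore gives $\delta\lesssim n^{1/4}e^{-n\sigma}$.

The leading terms of $h_{n-1}$ and $h_{n+1}$ in (H2) have opposite signs, so their contributions add. By (9), for some $c'>0$ and uniformly for $|m|\le1$,
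$$|\varphi_v*f|(m)=c'e^{-nt}e^{\frac12y^2\tanh t}\big(|\cos(\sqrt{2n}\,y)|+o(1)\big).$$
Since $\delta=o(e^{-nt})$, both claims follow from (5) and (15). ∎

### B. Achievable Scheme II

The second scheme places an atom in the tail, and subtracts from the Gaussian density the first $n$ Hermite components of that atom.

**Proposition 6.** *Fix $w\in[t,\sigma]$ and $\eta>0$. For every large $n$ there is a unit-power input with $D_u\lesssim e^{-2n\sigma}$ and $D_v\ge e^{-np(w)(w+\eta)-o(n)}$.*

*Proof of Proposition 6.* Write $p=p(w)$ and $s=s_p(v)=\tau\coth w$. Define $x_0>0$ and $\lambda$ by
$$\frac{p(1-v)x_0^2}{2s^2}=n(w+\eta),\qquad\lambda=\frac c{\sqrt n}\exp\Big(-nw+\frac{x_0^2}{2s}\Big).$$
With $\delta_{x_0}$ the unit mass at $x_0$, let
$$f=\lambda\Big(\delta_{x_0}-\sum_{j<n}\psi_j(x_0)\psi_j(x)\,dx\Big).$$
By (H4),
$$\lambda^2\sum_{j\ge0}e^{2(n-j)w}\psi_j(x_0)^2\asymp c^2/n.\tag{16}$$
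Cauchy–Schwarz and (H1) then show that the density part of $f$ is at most $1/2$ in absolute value, if the constant $c>0$ is small.

Expanding $\varphi_u(\cdot-m)$ in the basis $(\psi_j)$ gives
$$\varphi_u*f=\lambda\sum_{j\ge n}\psi_j(x_0)\,\varphi_u*\psi_j.$$
By Proposition 1a), (16) and $w\le\sigma$,
$$\delta^2=c_0\lambda^2\sum_{j\ge n}e^{-2j\sigma}\psi_j(x_0)^2\lesssim e^{-2n\sigma}.$$

Let $m_0=x_0p(1-v)/s$. For $|m-m_0|\le1$,
$$\lambda\varphi_v(x_0-m)=\exp\Big(-nw+\frac{x_0^2(s-v)}{2s^2}+O(\sqrt n)\Big)=e^{n\eta+O(\sqrt n)}.$$
Hence $L_v-1\ge1$ on this interval for large $n$. Its probability under $\mathcal N(0,1-v)$ is
$$\exp\Big(-\frac{m_0^2}{2(1-v)}+O(\sqrt n)\Big)=e^{-np(w+\eta)+O(\sqrt n)}.$$
The claims follow from (5) and (15). ∎

## VI. Capacity Results

### A. The non-oblivious user near full rate

**Theorem 7.** *Assume that $J_2>S_1$, and that either $J_1=0$ or $\frac{J_1}{1+S_1}>\frac{S_2}{1+J_2}$. Take $v=1/(1+J_2)$ in (8), and put*
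$$\theta:=\frac{\min(2t,g)}{2\sigma}\in(0,1),\qquad G(\epsilon):=R_2^*(\epsilon)-\mathsf C\Big(\frac{S_2}{1+J_2}\Big).$$
*Then $G(\epsilon)=\epsilon^{\theta+o(1)}$ as $\epsilon\to0$.*

*If $g>2t$, and in particular whenever $S_1\ge1/2$ or $J_2\ge1$, then*
$$G(\epsilon)\asymp\Big(\frac\epsilon{\sqrt{\ln(1/\epsilon)}}\Big)^\theta,\qquad\theta=\frac t\sigma=\frac{\operatorname{artanh}\frac{1+S_1}{(1+J_2)\sqrt{1+2S_1}}}{\operatorname{artanh}\frac1{\sqrt{1+2S_1}}}.\tag{17}$$

*Proof of Theorem 7.*

*a) Converse.* Let $\mu_q$ be the law of $X_1$ given $Q=q$. If $R_1=\mathsf C(S_1)-\epsilon$, then (1) and (4) give
$$\mathbb ED_u(\mu_Q)\le\epsilon,\qquad 1-\mathbb EX_1^2\lesssim\epsilon.$$
Since $h(Y_2|Q)\le\frac12\ln\big(2\pi e(1+J_2+S_2)\big)$, we also have
$$\begin{aligned}R_2&\le\mathsf C(J_2+S_2)-I(X_1;\sqrt{J_2}X_1+Z_2|Q)\\&=\mathsf C\Big(\frac{S_2}{1+J_2}\Big)+\mathbb ED_v(\mu_Q)+O(\epsilon).\end{aligned}\tag{18}$$

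If $g>2t$, let $\omega(x)=(x/\sqrt{\ln(1/x)})^\theta$. Otherwise let $\omega(x)=x^{\theta-\eta}$, for an arbitrary fixed $\eta\in(0,\theta)$.

Apply Theorem 4 with the largest even $n$ that satisfies (10). This gives $D_v\lesssim\omega(D_u)$ whenever $0<D_u\le x_*$, where $x_*$ is a small constant. The same theorem gives $D_v=0$ if $D_u=0$, and $D_v\lesssim D_u$ if $D_u>x_*$.

On $(0,x_*]$ the function $\omega$ increases and $\omega(x)/x$ decreases. Hence, for small $\epsilon$ and every $\mu$,
$$D_v(\mu)\lesssim\omega(\epsilon)\big(1+D_u(\mu)/\epsilon\big).$$
Averaging over $Q$ and using (18) gives $G(\epsilon)\lesssim\omega(\epsilon)$.

*b) Achievability.* Let $X_2\sim\mathcal N(0,1)$, and let $X_1$ have unit power. Let $v'>v$ correspond to the SNR $J_2/(1+S_2)$. By (4),
$$I(X_1;Y_1|X_2)=\mathsf C(S_1)-D_u,\qquad I(X_2;Y_2)=\mathsf C\Big(\frac{S_2}{1+J_2}\Big)+D_v-D_{v'}.$$
Entropy decay along the Ornstein–Uhlenbeck semigroup [18, Chapter 5] states that $D_{v'}\le\frac{1-v'}{1-v}D_v$. Thus $D_v-D_{v'}\gtrsim D_v$.

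If $J_1=0$, use (2). Otherwise use (3), noting that
$$I(X_2;Y_1)\ge\mathsf C\Big(\frac{J_1}{1+S_1}\Big)>\mathsf C\Big(\frac{S_2}{1+J_2}\Big),$$
because Gaussian noise minimizes the rate of a Gaussian input. In either case, $G(\epsilon)\gtrsim\min(1,D_v)$ for every unit-power input with $D_u\le\epsilon$.

In Proposition 5, choose $n$ so that $\sqrt ne^{-2n\sigma}\asymp\epsilon$ and $D_u\le\epsilon$. This gives
$$G(\epsilon)\gtrsim\big(\epsilon/\sqrt{\ln(1/\epsilon)}\big)^{t/\sigma}.$$
In Proposition 6, choose $w$ to attain $g$ and let $\eta\to0$. This gives $G(\epsilon)\ge\epsilon^{g/(2\sigma)+o(1)}$. Together these match the converse.

*c) The sufficient condition.* The function $w/\tanh w$ is strictly increasing, and $t<\sigma$. So for $w\in[t,\sigma]$,
$$wp(w)=\frac w{\tanh w}\cdot\frac{\tau-v\tanh w}{1-v}>\frac t{\tanh t}\cdot\frac{\tau-v\tanh\sigma}{1-v}=t\,\frac{\tau^2-uv}{v(1-v)}.$$
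Moreover,
$$\tau^2-uv-2v(1-v)=(u-v)(2-u-2v).$$
Hence $g>2t$ whenever $u+2v\le2$, which holds if $S_1\ge1/2$ or $J_2\ge1$. ∎

**Remark 1.** In the symmetric case, the hypotheses in the first sentence of Theorem 7 reduce to $\mathsf{INR}>\mathsf{SNR}$. Since $\theta<1$, the boundary has infinite slope at the corner. If instead $J_2\le S_1$, data processing gives $D_v\le D_u$, and (18) gives $G(\epsilon)\lesssim\epsilon$. The assumption $J_2>S_1$ is therefore necessary.

**Remark 2.** Two natural input families miss the exponent. For Gaussian laws of any mean and variance, the formula for the divergence between Gaussians gives $D_v\lesssim D_u$. By (18), such inputs gain only $O(\epsilon)$, even with time sharing and power control.

For the lattice $(2\pi/b)\mathbb Z$ with weights proportional to $\varphi$, Poisson summation gives $D_v\asymp e^{-vb^2}\asymp D_u^{v/u}$ as $b\to\infty$. This exponent satisfies $v/u=\tanh t/\tanh\sigma>\theta$. For example, at $S_1=1$ and $J_2=3$ it is $1/2$, whereas $\theta\approx0.451$.

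**Remark 3.** The closed form (17) does fail at low SNR. Let $S_1\to0$ with $J_2/S_1>1$ fixed. Then $t/\sigma\to1$, while
$$\theta\le p(\sigma)/2\to(1+S_1/J_2)/2<1.$$
In this regime Scheme II has a strictly better exponent than Scheme I.

### B. The oblivious user near full rate

**Theorem 8.** *For all $S_1,S_2,J_2>0$ and $J_1\ge0$, as $\epsilon\to0$,*
$$R_1^*(\epsilon)=(1+o(1))\,\frac{J_2}{8(1+S_2)}\cdot\frac{\ln\ln(1/\epsilon)}{\ln(1/\epsilon)}.$$

*Proof of Theorem 8.* The converse is in Appendix B. For achievability, fix $\eta>0$ and put
$$A^2=8(1+\eta)(1+S_2)\ln(1/\epsilon)/J_2.$$
Let $X_2\sim\mathcal N(0,1)$. Let $X_1=A$ with probability $A^{-2}$, and $X_1=0$ otherwise.

A midpoint test recovers $X_1$ from $Y_2$ with error probability at most $\exp\big(-\frac{J_2A^2}{8(1+S_2)}\big)=\epsilon^{1+\eta}$. By Fano's inequality, for small $\epsilon$,
$$I(X_2;Y_2)\ge\mathsf C(S_2)-H(X_1|Y_2)\ge\mathsf C(S_2)-\epsilon.$$
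The midpoint test at receiver 1 errs with probability at most $e^{-cA^2}$, for some $c>0$. Hence
$$I(X_1;Y_1)=(1+o(1))H(X_1)=(1+o(1))A^{-2}\ln A^2.$$
Now use (2) and let $\eta\to0$. ∎

**Remark 4.** Theorem 8 shows that $R_1^*(0)=0$. Yet $R_1^*(\epsilon)$ tends to zero more slowly than any power of $\epsilon$, and its leading term does not depend on the two gains at receiver 1.

## VII. Conclusion

We determined how the capacity region of the real G-IC-OR behaves at its corner points, for fixed channel gains. Where the oblivious user is near full rate, the boundary follows a logarithmic law with an explicit constant. Where the non-oblivious user is near full rate, and under the interference conditions of Theorem 7, it follows a power law with an explicit exponent. Neither behavior occurs in the polygonal region of the classical strong interference channel, and neither can be seen from a constant-gap result.

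Two finer questions remain open. We have not determined the constants in (17), and when $g\le2t$ we have determined only the exponent.

## Appendix A: Proof of Proposition 3

Write $x_t=a\cosh t$, and fix $m$. The function $\varphi_v(z-m)/\Psi(z)$ is meromorphic, with $N$ double poles in $(-a,a)$. Let $\Pi_m$ be $\Psi$ times the sum of its principal parts. Then $\Pi_m$ lies in the span of $\psi_0,\dots,\psi_{n-1}$.

By the residue theorem, for real $x$,
$$\varphi_v(x-m)1\{|x|<x_t\}=\Pi_m(x)+r_m(x),\qquad r_m(x)=\frac{\Psi(x)}{2\pi i}\oint\frac{\varphi_v(z-m)}{\Psi(z)(z-x)}\,dz.\tag{19}$$
The contour is $\Gamma_{t+1/n}$ if $|x|<x_t$, and $\Gamma_{t-1/n}$ otherwise.

*a) The remainder.* Write $\xi=\operatorname{Re}z$. The choice of contour ensures that $|z-x|\gtrsim n^{-1/2}$. If $|\xi|\le a/2$, then also $|z-x|\ge|\operatorname{Im}z|\gtrsim\sqrt n$. In all cases, therefore, $|z-x|^{-1}\lesssim n^{-1/2}(1+\xi^2)$. It follows that
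$$|r_m(x)|\lesssim\Psi(x)K(m),\qquad K(m):=\frac1{\sqrt n}\sum_\pm\oint_{\Gamma_{t\pm1/n}}(1+\xi^2)\Big|\frac{\varphi_v(z-m)}{\Psi(z)}\Big|\,|dz|.$$

Replacing $w=t\pm1/n$ by $t$ in (11) changes the exponent by $O(1)$. Since $\coth t=\tau/v$, the terms in $(\operatorname{Im}z)^2$ in (6) and (11) cancel. Minkowski's inequality gives
$$\|K\|_{2,v}\lesssim e^{-nt}\sum_\pm\oint_{\Gamma_{t\pm1/n}}(1+\xi^2)e^{-\kappa\xi^2}|dz|,\qquad\kappa:=\frac{\tau^2-v(2-v)}{2\tau^2(2-v)}.$$
If $v<u$, then $\kappa>0$ and the integrals are $O(1)$. If $v=u$, then $\kappa=0$ and they are $O(n^{3/2})$.

*b) The Lebesgue tail.* Let $B(m):=\int_{|x|\ge x_t}\varphi_v(x-m)\,dx$. By (6) and $\tau/(2-v)\ge\tanh t$,
$$\|B\|_{2,v}\lesssim n^{-1/2}\exp\Big(-\frac{n\tau\cosh^2t}{2-v}\Big)\le n^{-1/2}e^{-n\sinh t\cosh t}\le n^{-1/2}e^{-nt}.$$

*c) Combining the terms.* Integrating (19) against $f$ gives
$$L_v(m)-1-P_v(m)=\sum_{j<n}f_j\int\Pi_m\psi_j\,dx+\int r_m\,df-B(m).$$
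By (12), $|\int r_m\,df|\lesssim K(m)$. By (19) and (H1),
$$\Big|\int\Pi_m\psi_j\,dx\Big|\lesssim|\varphi_v*\psi_j|(m)+B(m)+K(m)\int\Psi|\psi_j|\,dx.$$
Proposition 2 now yields
$$\|L_v-1-P_v\|_{2,v}\lesssim\|K\|_{2,v}+n^{1/4}\|B\|_{2,v}+n^{1/4}\sum_{j<n}e^{-(n-j)\sigma}\|\varphi_v*\psi_j\|_{2,v}.$$

If $v<u$, Proposition 1b) bounds the last term by a constant times
$$e^{-nt}\sum_{j<n}(n-j+1)^{1/4}e^{-(n-j)(\sigma-t)}\lesssim e^{-nt}.$$
If $v=u$, Proposition 1a) bounds it by $O(n^{5/4}e^{-n\sigma})$. ∎

## Appendix B: Converse of Theorem 8

Fix $\eta\in(0,1)$, and put
$$\ell=\ln(1/\epsilon),\qquad\Delta^2=8(1-\eta)(1+S_2)\ell/J_2,\qquad W=\sqrt{S_2}X_2+Z_2.$$
We show that, given $Q$, the input $X_1$ is concentrated on small clusters at mutual distance at least about $\Delta$.

Define
$$\epsilon_q:=D\big(P_{W|Q=q}\,\|\,\mathcal N(0,1+S_2)\big)+I(X_1;X_2|Y_2,Q=q).$$
We have $I(X_2;Y_2|Q)=I(X_2;W|Q)-I(X_1;X_2|Y_2,Q)$. If $R_2=\mathsf C(S_2)-\epsilon$, then (1) and (4) give $\mathbb E\epsilon_Q\le\epsilon$. Call $q$ *good* if $\epsilon_q\le\epsilon\ell^4$. The other values have total probability at most $\ell^{-4}$.

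*a) Intermediate distances are rare.* Condition on a good $q$. Let $\rho$ be the density of $W$, and let $\pi_w$ be the law of $X_2$ given $W=w$. Then $I(X_1;X_2|Y_2)=\mathbb E\,\imath(X_1)$, where
$$\imath(x):=\int\rho(y-\sqrt{J_2}x)\,D\big(\pi_{y-\sqrt{J_2}x}\,\|\,P_{X_2|Y_2=y}\big)\,dy.$$
Bayes' rule gives
$$\int\sqrt{d\pi_{w-d}\,d\pi_{w+d}}=\frac{e^{-d^2/2}\rho(w)}{\sqrt{\rho(w-d)\rho(w+d)}}.$$
For any three laws, Jensen's inequality gives $D(\pi\|P)+D(\pi'\|P)\ge-2\ln\int\sqrt{d\pi\,d\pi'}$. With $d=\sqrt{J_2}|x-x'|/2$, we obtain
$$\imath(x)+\imath(x')\ge\int\min\{\rho(w-d),\rho(w+d)\}\Big[d^2+\ln\frac{\rho(w-d)\rho(w+d)}{\rho(w)^2}\Big]dw.\tag{20}$$
The square bracket is nonnegative for every $w$.

Suppose that $1/\ell<|x-x'|<\Delta$. On the interval $|w|\le\sqrt{J_2}\Delta/2+1$ we have $\varphi_{1+S_2}(w)\ge\epsilon^{1-\eta+o(1)}$. Also
$$\int(\sqrt\rho-\sqrt{\varphi_{1+S_2}})^2\,dw\le\epsilon_q\le\epsilon\ell^4.$$
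Hence $\rho/\varphi_{1+S_2}=1+O(\epsilon^{\eta/4})$ on that interval, outside a set of Lebesgue measure $o(1)$.

For a set of $w\in[0,1]$ of measure at least $1/2$, this approximation holds at all three points $w$ and $w\pm d$. For those $w$, the bracket in (20) equals
$$\frac{S_2}{1+S_2}d^2+O(\epsilon^{\eta/4})\gtrsim\ell^{-2}.$$
Thus $\imath(x)+\imath(x')\ge\epsilon^{1-\eta+o(1)}$. Averaging over two conditionally independent copies $X_1,X_1'$ gives
$$\mathbb P\big[1/\ell<|X_1-X_1'|<\Delta\ \big|\ Q=q\big]\le\epsilon^{\eta-o(1)}.\tag{21}$$

*b) Clusters.* Let $\mu_q$ be the law of $X_1$ given $Q=q$. For good $q$, call $x$ *typical* if
$$\mu_q\{x':|x'-x|\le1/\ell\}\ \ge\ \ell^{-8}\ >\ \mu_q\{x':1/\ell<|x'-x|<\Delta\}.$$
Let $V=0$ if $Q$ is good and $X_1$ is typical, and let $V=1$ otherwise.

By (21) and Markov's inequality, the second condition fails with probability at most $\ell^8\epsilon^{\eta-o(1)}$. For the first condition, cut $[-\ell^2,\ell^2]$ into $O(\ell^3)$ intervals of length at most $1/\ell$. Those of mass below $\ell^{-8}$ carry total mass $O(\ell^{-5})$, and $\mathbb P[|X_1|>\ell^2]\le\ell^{-4}$. Consequently
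$$\beta:=\mathbb P[V=1]=O(\ell^{-4}).$$

Two typical points cannot be at a distance in $(2/\ell,\Delta-1/\ell)$. Otherwise the interval around one would lie in the annulus around the other, contradicting the definition. For each good $q$, the typical points therefore form clusters of diameter at most $2/\ell$, separated by at least $\Delta-1/\ell$.

Number the clusters in order by consecutive integers, and let $U$ be the number of the cluster containing $X_1$. Comparing two conditionally independent copies gives
$$\mathbb E\big[\operatorname{Var}(U|Q,V)\,\big|\,V=0\big]\le\frac{\mathbb E[X_1^2|V=0]}{(\Delta-1/\ell)^2}\le\frac{1+o(1)}{\Delta^2}.$$

*c) The rate.* For an integer-valued $U$ and $\lambda>0$, Gibbs' inequality gives
$$H(U)\le\lambda\operatorname{Var}U+\ln\sum_{k\in\mathbb Z}e^{-\lambda(k-\mathbb EU)^2}.$$
By Poisson summation, the last sum is at most $\sum_ke^{-\lambda k^2}$. Taking $\lambda=\ln\ell$ yields
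$$H(U|Q,V=0)\le(1+o(1))\frac{\ln\ell}{\Delta^2}+O(1/\ell).$$

Finally, in the first bound of (1), reveal $V$, and also reveal $U$ when $V=0$. Given $V=1$ the input has power at most $1/\beta$. Within a cluster it has variance at most $\ell^{-2}$. Therefore
$$R_1\le H(V)+\beta\,\mathsf C(S_1/\beta)+H(U|Q,V=0)+\mathsf C(S_1/\ell^2)\le(1+o(1))\frac{\ln\ell}{\Delta^2}.$$
Letting $\eta\to0$ completes the proof. ∎
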